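# Decentralized Comfort-Optimal Control with Turns and Rear-End Safety Constraints Can Require Exponentially Many Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the explicit solution of Zhang and Cassandras for comfort-optimal turns of Connected Automated Vehicles (CAVs) extends once rear-end safety is enforced inside the intersection. The CAVs plan in sequence and minimize the same weighted sum of squared jerk and acceleration, without speed or acceleration bounds. Throughout its crossing, each keeps a safe distance from its predecessors in the entry lane and in the exit lane. Without turns, the trajectory of the $n$th CAV has $O(n)$ arcs. With turns, it has $O(1.62^n)$ arcs, and for prescribed terminal states and a small enough safe distance it can need more than $2^{\lfloor (n-2)/3\rfloor}$. This lower bound extends to a free terminal acceleration and a common exit speed when the left-turn and straight paths have nearly equal lengths. We also study errors in the boundary data, for prescribed terminal states, a fixed schedule, and constraints that are inactive at entry and exit times. Without turns, the dependence is Lipschitz. With turns and a small enough safe distance, its worst-case Hölder exponent is $2^{-\Theta(n)}$.

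## I. Introduction

A signal-free intersection requires every CAV to compute a safe trajectory quickly and pass it to the vehicles behind. Decentralized optimal control meets this need with explicit solutions. A trajectory is assembled from closed-form arcs, and the junctions between them are found by solving a system of equations. The approach is attractive as long as the arcs are few and depend stably on the data.

For squared acceleration, this program is well developed. The framework of [3] governs the Control Zone (CZ) that precedes an intersection. Arcs with an active rear-end constraint are derived in [1], [4], [5], and conditions that identify the active speed and control constraints in advance are given in [6]. Junction conditions for differentially flat systems appear in [7]. Recently, Kamm et al. [8] classified all optimal contact patterns of two robots moving from rest to rest.

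Less is known when passenger comfort is included. Ntousakis et al. [9] derived merging trajectories that penalize jerk, and Tzortzoglou et al. [10] select low-jerk polynomials at intersections. Zhang et al. [2] and Zhang and Cassandras [1] introduced turns and solved a joint jerk and energy problem in the Merging Zone (MZ). Their solution is a single arc, because safety is handled only through entry and exit times. With jerk as the control, a distance constraint has order three, and constraints of this order can produce infinitely many junctions [11], [12]. To our knowledge, no bound on the number of arcs has been published for the comfort problem with active rear-end constraints.

This paper determines the order of growth of that number. The decisive feature is one identified in [1]: with turns, a CAV has one rear-end predecessor at the beginning of the MZ and possibly another at its end. We enforce both distances throughout the crossing and give all CAVs the same objective. We first show that the number of arcs is always finite, at most linear in $n$ without turns, and at most exponential with turns. Our main result is that exponential growth does occur when the safe distance is small enough: every three additional CAVs can double the number of junctions. Finally, for prescribed terminal states, the same three CAVs can turn an error $\eta$ into an error of order $\eta^{2/3}$, and this loss compounds.

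Several of our tools are classical. Splines with obstacles are studied in [13], and zero counting for splines is treated in [14]. Tracking isolated contacts by the implicit function theorem and square-root stability estimates are standard [15]. Exponential growth through ever smaller perturbations is known for Lasso paths [16], and compounding Hölder exponents are known for matrix inequalities [17]. The new ingredient is the splitting of every junction in Section IV.

The paper is organized as follows. Section II presents the model, and Section III proves the upper bounds. Section IV develops the splitting mechanism. Sections V and VI apply it to the number of arcs and to error propagation.

## II. The Merging Zone Model

CAVs $1,\dots,n$ plan in index order. CAV $i$ crosses the MZ during a given *window* $I_i=[t_i^m,t_i^f]$. Its path has length $S_i\in\{S_R,S,S_L\}$, where $S_R<S<S_L$ correspond to turning right, going straight and turning left. Let $p_i$ be its distance from the MZ entry, with $v_i=p_i'$, $u_i=p_i''$ and $J_i=p_i'''$. After $t_i^f$ it cruises at its exit speed. It solves

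$$
\min_{p_i\in H^3(I_i)}\ \frac12\int_{I_i}\big(J_i^2+a\,u_i^2\big)\,dt,\qquad p_i(t_i^m)=0,\quad p_i(t_i^f)=S_i, \tag{1}
$$

with given entry speed, entry acceleration and exit speed. In the notation of [1], $a=\rho_1/\rho_2$.

We consider both terminal conditions in the literature. In problem $P$, the exit acceleration is also given, as in [2] and in the pure jerk problem of [1]. In problem $P'$ it is free, as in the joint problem of [1], where the exit speed is moreover common to all CAVs.

**Assumption 1.** The weight $a\in[0,\infty)$ is the same for all CAVs. As in the MZ problem of [1], bounds on speed and acceleration are not imposed.

### A. Rear-End Safety Constraints

Spacing the entry and exit times does not keep CAVs apart in between. Consider the left turn simulated in [1]: $S_L=11.25\pi$ m, crossing time 5 s, entry speed 8 m/s, exit speed 10 m/s and safe distance $\delta=10$ m. For $a=0$ and zero entry acceleration, the solution of $P'$ is

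$$
p(t)\approx 8t-51.05\,(t/5)^3+68.81\,(t/5)^4-22.42\,(t/5)^5 .
$$

An identical CAV that follows 1.5 s later is 11.1 m behind when it enters and 15 m behind when it exits. Yet 1.5 s after entering, it is only 9.0 m behind.

We therefore impose the distances explicitly. Let $s$ and $e$ be the latest CAVs before $i$ that use its entry lane and its exit lane, respectively, when they exist. For $j\in\{s,e\}$ we require

$$
p_j(t)-p_i(t)\ge\delta_{ij}\qquad\text{for } t\in I_i,\ t\ge t_j^m, \tag{2}
$$

where $\delta_{is}=\delta$ and $\delta_{ie}=\delta+S_e-S_i$. For $j=s$ this is the rear-end constraint stated in the model of [1]. For $j=e$ it is the same rule in terms of distance to the exit, which [1] imposes only at the exit. Without turns, $s=e$ and there is a single constraint.

An *instance* is a choice of routes, windows and boundary values for which all $n$ problems (1)–(2) are feasible. Each then has a unique solution by strict convexity. A time at which (2) is active is a *contact*. An instance is *regular* if no constraint is active at an instant when one of its two CAVs enters or exits the MZ.

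### B. Optimality Conditions

On an interval $I=[t_0,T]$, define

$$
\langle x,y\rangle=\int_I (x'''y'''+a\,x''y'')\,dt,\qquad \mathcal Dx=x^{(6)}-a\,x^{(4)} .
$$

Let $V$ be the space of $z\in H^3(I)$ with $z=z'=z''=0$ at $t_0$, $z=z'=0$ at $T$ and, under $P$, also $z''(T)=0$. On $V$, the norm induced by $\langle\cdot,\cdot\rangle$ is equivalent to the $H^3$ norm. A solution of $\mathcal Dx=0$ is a *free arc*. It is a cubic plus two exponentials, as found in [1], or a quintic if $a=0$.

Subtracting a nonnegative test function from an optimal $p_i$ preserves feasibility. Hence $\mu_i=\mathcal Dp_i$ is a nonnegative Radon measure on the interior of $I_i$, and $p_i$ is $C^4$ there. Away from contacts, variations of both signs are allowed, so $\mu_i$ is supported on contacts. The points of its support are the *junctions*, and we denote their number by $N_i$. When $N_i$ is finite, $p_i$ consists of exactly $N_i+1$ maximal free arcs.

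Write $[\tau]$ for the unit mass at $\tau$. We call $x$ an *extremal* if $\mathcal Dx=\sum_l m_l[t_l]$ for finitely many interior points $t_l$ and masses $m_l>0$, with $x'''(T)=0$ under $P'$. When needed, we extend an extremal beyond $I$ by continuing its outer arcs. Integration by parts gives $\langle x,z\rangle=-\sum_l m_lz(t_l)$ for $z\in V$. By convexity, this yields a sufficient condition:

**(S)** *A feasible extremal whose junctions are all contacts is optimal.*

Let $G(\cdot,\tau)\in V$ be the Green's function, defined by $\langle G(\cdot,\tau),z\rangle=z(\tau)$. With $G\mu=\int G(\cdot,\tau)\,d\mu(\tau)$, we have $\mathcal DG\mu=-\mu$. We also use the free arc

$$
E(t)=\sum_{q\ge0}\frac{a^q\,t^{5+2q}}{(5+2q)!}.
$$

The function $E(|t-\tau|)$ is convex and $C^4$, and $\mathcal DE(|t-\tau|)=2[\tau]$. Thus $G+\frac12E(|t-\tau|)$ is a free arc in $t$ whose boundary data are smooth in $\tau$. It follows that $G$ is jointly $C^4$ for interior $\tau$.

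## III. Upper Bounds on the Number of Arcs

We say that a function *alternates* at $M$ points if it takes nonzero values of alternating sign at $M$ increasing points.

**Lemma 1.** *Let $g\ge0$ be $C^4$ on an open interval $U$, with $\mathcal Dg=\nu-\mu$. Suppose $\mu$ is a nonnegative Radon measure and $\nu$ consists of $N$ positive atoms. Then the support of $\mu$ contains at most $N+3$ zeros of $g$.*

*Proof.* The function $\sigma=g^{(4)}$ satisfies $\sigma''-a\sigma=\nu-\mu$. Away from the atoms of $\nu$, it is concave wherever it is negative. Every sign pattern $+,-,+$ therefore encloses an atom. Consequently:

$(*)$ If $\sigma$ alternates at $M$ points of an interval, that interval contains at least $\lfloor M/2\rfloor-1$ atoms of $\nu$.

If the zero set of $g$ has at least $K$ components, then $g'$ alternates at $2K-2$ points. By the mean value theorem, $\sigma$ alternates at $2K-5$ points. By $(*)$, there are finitely many components. Each is an isolated zero or a nondegenerate interval, which we call a plateau.

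Every point of the support of $\mu$ on a plateau is an atom of $\nu$. In the interior of the plateau this holds because $\mu=\nu$ there. If a right endpoint $\tau\in U$ were not an atom, then just to its right

$$
g(t)=-\int_{[\tau,t]}E(t-t')\,d\mu(t')\le0,
$$

which is a contradiction. Left endpoints are symmetric.

Now remove the plateaus. Consider a remaining open interval with $K$ isolated zeros, $N'$ atoms of $\nu$, and $f\in\{0,1,2\}$ ends that adjoin a plateau. On it, $g'$ alternates at $2K+f$ points. Since $g'$, $g''$ and $g'''$ vanish at those $f$ ends, each differentiation loses one alternation point and gains $f$. Thus $\sigma$ alternates at $2K-3+4f$ points, and $(*)$ gives

$$
K\le N'+3-2f .
$$

If there is no plateau, this is the claim. Otherwise every remaining interval has $f\ge1$, and at most two have $f=1$. Summing and adding the atoms on plateaus gives at most $N+2$ points. $\blacksquare$

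**Theorem 1.** *Consider any instance of $P$ or $P'$. Let $n_i\le i$ be the number of CAVs $j\le i$ with $t_j^f>t_i^m$, and let $\Lambda=(1+\sqrt5)/2$. Then $N_i\le16\Lambda^{n_i+1}$. Without turns, $N_i\le8n_i$.*

*Proof.* Let $N_j(t)$ count the junctions of CAV $j$ after time $t$. By induction on the index, we show that

$$
N_i(t)\le\sum_{j\in\{s,e\}}\big(N_j(t)+8\big). \tag{3}
$$

Each junction of $i$ is a contact with some $j\in\{s,e\}$. Apply Lemma 1 to $g=p_j-p_i-\delta_{ij}$. It gives at most $N_j(t)+3$ such junctions after $t$ while $j$ is inside the MZ, and at most 3 while $j$ cruises. The instants $t_j^m$ and $t_j^f$ add at most 2. This proves (3).

Fix $t=t_i^m$. CAVs that have already exited have $N_j(t)=0$. Since $\Lambda^2=\Lambda+1$, induction in (3) bounds $N_j(t)+16$ by $16\Lambda^{l+1}$ for the $l$th of the remaining CAVs. With a single predecessor, each step adds at most 8. $\blacksquare$

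## IV. Splitting of Junctions

The construction uses an extremal $B$ and two almost identical followers $A$ and $C$. Both touch $B$ near each of its junctions, but at slightly different times. Their graphs therefore cross near every junction, and $\min\{A,C\}$ has a corner there. A vehicle following both will touch the two sides of each corner. This section makes these statements precise on a common interval $I=[t_0,T]$, under either terminal condition.

### A. A Positive Interpolant

We use the following fact, with zeros counted by multiplicity.

**(Z)** *If $y$ is a nonconstant free arc, then $y'$ has at most four zeros. If also $y'(T)=y'''(T)=0$, then $y'$ has at most two zeros to the left of $T$.*

Indeed, if either claim failed, Rolle's theorem would give two zeros of $y^{(4)}$. As $y^{(4)}$ solves $\sigma''=a\sigma$, it would vanish identically. Then $y'$ would be a quadratic with at least four zeros.

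Let $h$ be the free arc with $(h,h',h'')=(0,0,1)$ at $t_0$ and $h=h'=0$ at $T$. Its remaining condition is $h''(T)=0$ under $P$ and $h'''(T)=0$ under $P'$. Both $h$ and the constants are orthogonal to $V$.

Fix nodes $t_0<t_1<\dots<t_N<T$ and numbers $\varepsilon,\theta\ge0$. For $c\in\mathbb R^N$, let $\gamma_c$ minimize $\frac12\langle\gamma,\gamma\rangle$ over $\gamma\in\varepsilon+\theta h+V$ subject to

$$
\gamma(t_l)=\gamma'(t_l)=0,\qquad \gamma''(t_l)=c_l,\qquad l=1,\dots,N .
$$

Denote the minimum by $Q(c)$. The Lagrange multiplier rule gives

$$
\gamma_c=\varepsilon+\theta h+\sum_l\big(\alpha_lG+\beta_l\,\partial_\tau G+\partial_lQ(c)\,\partial_\tau^2G\big)(\cdot,t_l). \tag{4}
$$

In a sum of this form, the $3N$ coefficients determine, and are determined by, the values and first two derivatives at the nodes. This is because the two are related by an invertible Gram matrix.

**Lemma 2.**

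*(a) If all $c_l>0$, then $\gamma_c>0$ on $(t_0,T)$ except at the nodes.*

*(b) If $(\varepsilon,\theta)\ne(0,0)$, the minimizer of $Q$ has all $c_l>0$.*

*(c) For $(\varepsilon,\theta)=(0,1)$, this minimizer has all $\beta_l>0$.*

*Proof.* The nodes cut $I$ into pieces, and $\gamma_c$ is a free arc on each. Call an arc $y$ *flat* at an end of a piece if $y'=y''=0$ there. At $T$ under $P'$, flat means $y'=y'''=0$. For $c\ge0$, each piece of $\gamma_c$ is a nonnegative combination of arcs of two types:

1. $(y,y',y'')=(0,0,1)$ at one end, and $y$ is zero and flat at the other.
2. $y$ has a triple zero at a node, and equals 1 and is flat at $t_0$ or $T$.

For type 1, Rolle's theorem gives one interior zero of $y'$, and (Z) excludes any other. For type 2, (Z) excludes all interior zeros of $y'$. Both types are thus positive inside the piece, which proves (a).

By (Z), a triple zero of either type at a node $\tau$ is exactly triple. Let $\tilde y$ be the type 1 arc on the same piece with $\tilde y''(\tau)=1$. Since $y>0$ inside the piece, integration by parts over it gives

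$$
\langle y,\tilde y\rangle=-|y'''(\tau)|<0 .
$$

Hence $\nabla Q(c)=Mc-f$, where $M$ is positive definite and tridiagonal with negative entries next to the diagonal. Also $f\ge0$, and $f\neq0$ unless $\varepsilon=\theta=0$. An irreducible symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise positive inverse [18]. This proves (b).

For (c), write $\gamma$ for the interpolant at the minimizer. It is $C^3$ by (4), and integration by parts shows that $\beta_l=\gamma^{(4)}(t_l^+)-\gamma^{(4)}(t_l^-)$. For $0\le l\le N$,

$$
0<\int_{t_l}^T\big((\gamma''')^2+a(\gamma'')^2\big)\,dt=-\gamma'''(t_l)\,\gamma''(t_l),
$$

so $\gamma'''(t_l)<0$. Moreover $\gamma'''(T)\le0$. Under $P'$ it vanishes, and under $P$ the positive function $\gamma$ has a triple zero at $T$.

On each piece, $\gamma$ is positive with $\gamma=\gamma'=0$ at both ends. So $\gamma''$ is negative somewhere and positive later, and $\gamma'''$ is positive at some interior point. Comparing with its values at the ends, $\gamma^{(4)}$ is positive somewhere and negative later. It has at most one zero on the closed piece, so it is positive at the left end and negative at the right end. Therefore $\beta_l>0$. $\blacksquare$

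### B. Following One Vehicle

**Lemma 3.** *Let $x$ be an extremal with $N\ge1$ junctions. For every small $\varepsilon>0$ there are extremals $x^\theta$, defined for small $\theta\ge0$, with these properties:*

*(a) $x-x^\theta\in\varepsilon+\theta h+V$.*

*(b) $x^\theta$ has $N$ junctions, which tend to those of $x$ as $\varepsilon,\theta\to0$. Moreover $x^\theta\le x$, with equality exactly at the junctions of $x^\theta$.*

*(c) $x^0-x^\theta=\theta\phi+O(\theta^2)$ in $C^2(I)$, where $\phi$ has a simple zero at every junction of $x^0$.*

*Proof.* Let $\mathcal Dx=\sum_l m_l[t_l]$. We seek $x^\theta=x-g$, where

$$
g=\varepsilon+\theta h+G\Big(\sum_l\hat m_l[\hat t_l]-\sum_lm_l[t_l]\Big),\qquad g(\hat t_l)=g'(\hat t_l)=0 .
$$

At $\varepsilon=\theta=0$, these $2N$ equations are solved by $(\hat m,\hat t)=(m,t)$, with $g\equiv0$. Their Jacobian there is a Gram matrix times a positive diagonal matrix. The implicit function theorem gives a solution, and $g$ is a $C^2$ function of $(\varepsilon,\theta)$ with values in $C^2(I)$.

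At the origin, $\partial_\varepsilon g$ and $\partial_\theta g$ have double zeros at the nodes and have the form (4) without $\partial_\tau^2G$ terms. They are therefore the interpolants of Lemma 2(b) for $(1,0)$ and $(0,1)$. In particular, $m_l\,\partial_\theta\hat t_l=\beta_l>0$.

The function $\partial_\varepsilon g$ has positive second derivative at the nodes. It is positive everywhere else on $I$, including the ends, where it equals 1. So for small $\varepsilon>0$ and $\theta=0$, $g$ is strictly convex on fixed neighborhoods of the nodes and positive outside them. Fix such an $\varepsilon$, small enough that $\hat m_l>0$ and $\partial_\theta\hat t_l>0$ still hold. These properties persist for small $\theta$, which gives (a) and (b).

Finally, let $\phi=\partial_\theta g$ at $(\varepsilon,0)$. Differentiating the equations gives $\phi(\hat t_l)=0$ and $\phi'(\hat t_l)=-g''(\hat t_l)\,\partial_\theta\hat t_l\ne0$. $\blacksquare$

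### C. Following Two Vehicles

A rough calculation suggests the scaling. To pass under a corner with slope jump $\theta$ at relative acceleration $c$, a vehicle must stay about $\theta^2/c$ below the tip. The added cost is of order $c^2+\theta^2/c$. Thus $c$ should be of order $\theta^{2/3}$, with contacts of order $\theta^{1/3}$ apart. Accordingly, we put $\theta=r^3$.

**Lemma 4.** *For small $r>0$, let masses $m_l$, nodes $t_l$ $(1\le l\le N)$ and functions $\phi_r\in C^2(I)$ be given. Suppose that as $r\to0$ the masses have positive limits, the nodes have distinct interior limits, $\phi_r$ converges in $C^2$, and*

$$
\phi_r(t_l)=o(r),\qquad \phi_r'(t_l)\to b_l\ne0 .
$$

*Let the free arc $h_r$ and the function $R_r$ be as in one of two cases:*

*(I) $h_r=1$ and $R_r=0$.*

*(II) $N=1$, $h_r\to0$ and $R_r=\lambda r^{-2}E(|t-t_1|)$ for a fixed $\lambda>0$.*

*Then for small $r$ there is a positive measure $\mu_r$ consisting of $2N$ atoms, two tending to each node, such that*

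$$
W_r=h_r+r^{-2}\,G\Big(\mu_r-\sum_lm_l[t_l]\Big)
$$

*satisfies $W_r+R_r\ge\max\{0,r\phi_r\}$ on $I$, with equality exactly at these atoms. Moreover, $W_r\to\gamma_\kappa$ in $C^2(I)$, where all $\kappa_l>0$. Here $\gamma_\kappa$ is taken at the limiting nodes, with $(\varepsilon,\theta)=(1,0)$ in case (I) and $(0,0)$ in case (II).*

*Proof.* We use unknowns $X=(\alpha_l,\beta_l,\xi_l,\zeta_l)_l$ with $\xi_l\ne\zeta_l$. Place atoms at $t_l+r\xi_l$ and $t_l+r\zeta_l$. Choose their masses to have sum $m_l+r^2\alpha_l$ and first moment $r^2\beta_l$ about $t_l$. Their second moment is then $-r^2m_l\xi_l\zeta_l+O(r^3)$. Taylor expansion of $G$ in $\tau$ gives

$$
W_r\to W_0=\varepsilon+\sum_l\big(\alpha_lG+\beta_l\,\partial_\tau G-\tfrac12m_l\xi_l\zeta_l\,\partial_\tau^2G\big)(\cdot,t_l) \tag{5}
$$

in $C^2(I)$, locally uniformly in $X$. In limit formulas, $m_l$ and $t_l$ denote their limits.

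Put $Y=W_r+R_r$. We want $Y$ to have a double zero at $t_l+r\xi_l$, and $Y-r\phi_r$ to have one at $t_l+r\zeta_l$. By Taylor's formula, this is the system

$$
\begin{aligned}
&Y(t_l+r\xi_l)=0,\qquad Y'(t_l+r\xi_l)=0,\\
&\int_{\xi_l}^{\zeta_l}Y''(t_l+rz)\,dz=\phi_r'(t_l+r\zeta_l),\\
&\int_{\xi_l}^{\zeta_l}(\zeta_l-z)\,Y''(t_l+rz)\,dz=r^{-1}\phi_r(t_l+r\zeta_l).
\end{aligned}
$$

Write it as $F_r(X)=0$. Within distance $O(r)$ of a node, $R_r$ and its first two derivatives are $O(r)$. Hence the continuous maps $F_r$ converge locally uniformly to a smooth map $F_0$. With $c_l=W_0''(t_l)$, the system $F_0=0$ reads

$$
W_0(t_l)=W_0'(t_l)=0,\qquad c_l(\zeta_l-\xi_l)=b_l,\qquad \tfrac12c_l(\zeta_l-\xi_l)^2=b_l\zeta_l . \tag{6}
$$

The last two equations give $\zeta_l=-\xi_l=b_l/(2c_l)$. Comparing (5) with (4), the remaining equations determine $\alpha,\beta$ and require $\partial_lQ(c)=m_lb_l^2/(8c_l^2)$. This says that $c$ is a critical point of

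$$
\Phi(c)=Q(c)+\sum_l\frac{m_lb_l^2}{8c_l}.
$$

On the positive orthant, $\Phi$ has a positive definite Hessian and tends to infinity at the boundary and at infinity. It has a unique minimizer $\kappa$, which yields a zero $X_0$ of $F_0$.

This zero is nondegenerate. For fixed $c_l$, the last two equations in (6) have Jacobian determinant $c_lb_l\ne0$ with respect to $(\xi_l,\zeta_l)$. The elimination above therefore also applies to the linearized system, and reduces it to $\nabla^2\Phi(\kappa)\,dc=0$.

For any sufficiently small ball around $X_0$, the map $X\mapsto X-DF_0(X_0)^{-1}F_r(X)$ thus sends the ball into itself once $r$ is small. Brouwer's theorem gives zeros $X_r\to X_0$. The two masses near $t_l$ both tend to $m_l/2>0$, and $W_r\to\gamma_\kappa$.

It remains to check the inequality. Since $\kappa_l>0$ and $R_r$ is convex, both $Y$ and $Y-r\phi_r$ are strictly convex on fixed neighborhoods of the nodes. There, each is positive except at its double zero. Outside these neighborhoods both are positive for small $r$. In case (I) this follows from Lemma 2(a) and $\gamma_\kappa(t_0)=\gamma_\kappa(T)=1$. In case (II) it follows from $R_r\to\infty$. $\blacksquare$

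## V. Exponentially Many Arcs

### A. Placing the Vehicles in the Intersection

We use three routes: north to south (straight), north to east (left), and west to south (right). The left turn shares the entry lane of the straight route, and the right turn shares its exit lane. No two of these routes cross.

The sequence starts with one or two straight CAVs and continues with $k$ *stages*. A stage that follows a straight CAV $B$ consists of a right-turning CAV $C$, a left-turning CAV $A$, and a straight CAV $B^+$, in this order. We call $B$ the *parent* of $A$ and $C$, and we call $A$ and $C$ the parents of $B^+$. If there are two initial CAVs, the first is the parent of the second.

Every parent is a predecessor in (2). The only other predecessor that occurs is, for a turning CAV, the previous CAV making the same turn.

Give CAV 1 the level $q_1=0$, and every other CAV a level $q_i$ one higher than its parents. Let $o_i=S-S_R$ for right turns and $o_i=0$ otherwise. For a speed $v>0$ and a small amplitude $\omega>0$, write

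$$
p_i(t)=vt+\omega x_i(t)-q_i\delta-o_i . \tag{7}
$$

The cost of $p_i$ is $\omega^2$ times that of $x_i$. For a parent $j$, constraint (2) becomes $x_i\le x_j$. For the other predecessor, it has slack $\delta+O(\omega)$.

For $\omega=0$, (7) gives the *nominal windows* $[(q_i\delta+o_i)/v,\ (q_i\delta+o_i+S_i)/v]$. The intersection of their interiors is

$$
\mathcal J=\big(\max_i(q_i\delta+o_i)/v,\ S/v\big).
$$

**Lemma 5.** *Suppose $\mathcal J$ is nonempty, and let the interior of $I$ contain all nominal windows. Let $x_1,\dots,x_n$ be extremals on $I$. Suppose that $x_i\le x_j$ for each parent $j$, with equality only in $\mathcal J$, and that every junction of $x_i$ is such a point of equality. After a common quadratic is added to all $x_i$, (7) gives, for small $\omega$, the optimal trajectories of a regular instance of $P$. Its windows tend to the nominal ones as $\omega\to0$.*

*Proof.* Add a quadratic that makes every $x_i$ concave. This changes neither the junctions nor the differences. Define $I_i$ by $0\le p_i\le S_i$ in (7), and read the boundary values from (7). For small $\omega$, all points of equality lie in the interior of every window. By concavity, the cruising trajectory of a parent lies above its expression (7). Hence (2) holds, with equality only at those points. Now apply (S) in index order. $\blacksquare$

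### B. The Lower Bound

**Theorem 2.** *Let $a\ge0$, $v>0$, $k\ge1$ and $n=3k+2$.*

*(a) If $(2k+1)\delta<S_R$, there is a regular instance of $P$ with $N_n=2^k$.*

*(b) Given $S_R<S$, there is $\delta_0>0$ with the following property. Whenever $\delta<\delta_0$ and $S<S_L<S+\delta$, there is a regular instance of $P'$ in which all CAVs exit at speed $v$, they exit in index order, and $N_n\ge2^k$.*

*In both cases, all speeds can be taken arbitrarily close to $v$ and all accelerations arbitrarily close to zero. The inequality $N_n\ge2^k$ persists under all sufficiently small changes of the windows and of the boundary speeds and accelerations.*

*Proof.* We first construct extremals on an interval $I=[t_0,T]$, under the terminal condition of $P'$. All contacts will be as close as we wish to a chosen interior point $\tau$.

*The first junction.* Counting dimensions gives a nonconstant free arc $y_\tau$ with

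$$
y_\tau'(t_0)=y_\tau'(\tau)=y_\tau'(T)=y_\tau'''(T)=0 .
$$

By (Z), $\tau$ is a simple zero of $y_\tau'$ and its only zero in $(t_0,T)$. Normalize so that $y_\tau(\tau)=0$ and $y_\tau''(\tau)=1$. Then $y_\tau>0$ on $I\setminus\{\tau\}$.

For another interior point $\tau'$, we have $y_{\tau'}'(\tau)\ne0$. So some linear combination $\ell$ of $1$ and $y_{\tau'}$ has the same value and slope as $G(\cdot,\tau)$ at $\tau$. For small $m>0$, put

$$
x_1=0,\qquad x_2=-y_\tau-m\big(G(\cdot,\tau)-\ell\big).
$$

Then $\mathcal Dx_2=m[\tau]$ and $x_2\le x_1$, with equality only at $\tau$.

*Doubling.* Let $B$ be the extremal of the latest straight CAV, with $N$ junctions. Apply Lemma 3 to $x=B$, and set $A=x^0$ and $C=x^{\theta}$ with $\theta=r^3$. By Lemma 3(c), the function $\phi_r=(A-C)/r^3$ satisfies the hypotheses of Lemma 4, with the masses and junctions of $A$. Using case (I), set

$$
B^+=A-r^2W_r .
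$$

Then $B^+$ is an extremal with $\mathcal DB^+=\mu_r$. It satisfies $B^+\le\min\{A,C\}$, with equality exactly at its $2N$ junctions. Fix a small $r$ and repeat. After $k$ stages, $x_n$ has $2^k$ junctions, and every $x_i$ satisfies $x_i'(T)=x_i'''(T)=0$.

*Part (a).* The hypothesis makes $\mathcal J$ nonempty. Take $I$ large and $\tau\in\mathcal J$, and apply Lemma 5.

*Part (b).* Take $I=[0,S/v]$, with all contacts in $((S-S_R)/v,\,T)$, and let $\omega\le\delta^2$. Read the entry times and entry states from (7). Prescribe the exit speed $v$, and define the exit times by

$$
vt_i^f+\omega x_i(T)-q_i\delta-o_i=S_i .
$$

Write the optimal trajectory in the form (7), with $\tilde x_i$ in place of $x_i$, and for now impose only the parent constraints. Then $\tilde x_i$ starts with the state of $x_i$ at $t_i^m$, ends with value $x_i(T)$ and slope zero at $t_i^f$, and is constant afterwards.

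As $\delta\to0$, its window tends to $[o_i/v,T]$. By (S), the limiting problem is solved by the restriction of $x_i$, whose constraints are inactive at both ends. Lemma 6 in the Appendix, applied in index order, shows that the problems are feasible for small $\delta$. It also shows that $\tilde x_i$ is bounded in $H^3$ and tends to $x_i$ uniformly. In particular, the omitted constraints hold strictly and the instance is regular.

Uniform convergence implies $\mathcal D\tilde x_n\to\mathcal Dx_n$ as distributions. For small $\delta$, $\tilde x_n$ therefore has a junction near each of the $2^k$ junctions of $x_n$. Since $0<S_L-S<\delta$, the exit times are in index order once $\omega$ is small enough.

Finally, speeds and accelerations differ from $v$ and $0$ by $O(\omega)$. Persistence follows from Lemma 6 by the same distributional argument. $\blacksquare$

**Remark 1.** The instance in (b) has the objective, terminal conditions and first-in-first-out exit order of [1]. It also respects the distance $\delta$ at the entry and the exit, and it has no lateral conflicts. We treat entry states and windows as data, as the MZ problem does. We do not claim that the CZ controller of [1] generates them.

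**Remark 2.** Removing inactive constraints does not change the solutions. The lower bound thus only needs the two constraints in (2) to be in force together near the time $\tau$. It does need this overlap.

## VI. Propagation of Errors

We now consider problem $P$ with fixed windows and perturb the boundary speeds and accelerations. Let $\tilde p_i$ denote the perturbed solutions, and let $D=\max_{I_n}|\tilde p_n-p_n|$. Constants in this section may depend on the instance.

**Theorem 3.** *Perturb the boundary speeds and accelerations of a regular instance of $P$ by at most $\eta$. For small $\eta$, all problems remain feasible and $D=O(\eta^{2^{-n}})$. Without turns, $D=O(\eta)$.*

*Proof.* By Lemma 6, the perturbed solutions exist, are bounded in $H^3$, and converge uniformly as $\eta\to0$. By regularity, all contacts of CAV $i$ stay in a fixed compact subset $K$ of its open window. Testing with a bump function equal to 1 on $K$ bounds the total masses of $\mu_i$ and $\tilde\mu_i$.

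Let $w=\tilde p_i-p_i$, and let $\Delta$ be the change in the upper bound that (2) places on $p_i$. Then $w\ge\Delta$ on the support of $\tilde\mu_i$, and $w\le\Delta$ on the support of $\mu_i$. For any $y\in w+V$,

$$
\langle w,w-y\rangle=\int(y-w)\,d(\tilde\mu_i-\mu_i)\le\int(y-\Delta)\,d(\tilde\mu_i-\mu_i). \tag{8}
$$

Taking for $y$ a polynomial of size $O(\eta)$ gives $\|w\|_{H^3}=O\big((\eta+\|\Delta\|_\infty)^{1/2}\big)$. The first claim follows by induction.

Without turns there is a single predecessor $j$, and $K$ can be chosen to lie after $t_j^m$ and avoid $t_j^f$. A fixed cutoff function then gives a $y\in w+V$ that equals $\Delta$ on $K$ and satisfies

$$
\|y\|_{H^3}=O\big(\eta+\|\tilde p_j-p_j\|_{H^3(I_j)}\big).
$$

The right side of (8) now vanishes, so $\|w\|_{H^3}=O(\|y\|_{H^3})$. Induction gives $D=O(\eta)$. $\blacksquare$

The next result shows that, with turns, the exponential decay of the exponent cannot be avoided.

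**Theorem 4.** *Let $a\ge0$, $k\ge1$ and $n=3k+1$. Suppose $(2k-1)\delta<S_R$ and $2k\delta<S$. There is a regular instance of $P$ in which lowering the entry acceleration of CAV 1 by $\eta$, with all other data unchanged, gives*

$$
D=\big(c+o(1)\big)\,\eta^{(2/3)^k}\qquad\text{as }\eta\to0^+,
$$

*for some $c>0$.*

*Proof.* We use one initial CAV, with $x_1=0$, followed by $k$ stages. The hypotheses make $\mathcal J$ nonempty.

*The unperturbed stage.* Suppose $\mathcal DB=m_B[\tau_B]$, with $m_B=0$ at the first stage. Choose $\tau\in\mathcal J\setminus\{\tau_B\}$ and a small $m>0$. Let $F$ be the convex function $\frac12m_BE(|t-\tau_B|)$ minus its tangent line at $\tau$. Put

$$
g=(t-\tau)^2+F-\tfrac m2E(|t-\tau|),\qquad A=C=B-g,\qquad B^+=A-\tfrac m4E(|t-\tau|).
$$

For small $m$, $g$ is strictly convex on $I$ with a double zero at $\tau$. Moreover $\mathcal DA=m[\tau]$ and $\mathcal DB^+=\frac m2[\tau]$. Lemma 5 thus gives a regular instance. We restrict $\tau$ and $m$ further below.

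We show by induction that the perturbed solution of each straight CAV has the form

$$
\tilde B=B-\theta\big(\psi+o(1)\big)\quad\text{in }C^2, \tag{9}
$$

where $\psi>0$ inside its window, except possibly at $\tau_B$. For CAV 1 this holds with $\theta=\eta/\omega$ and $\psi=h$, which is positive as an arc of type 1 in Lemma 2. We show that each stage replaces $\theta$ by $\theta^{2/3}$.

*The turning CAVs.* Let $G_A$ be the Green's function of the window of $A$. We seek

$$
\tilde A=A-m_AG_A(\cdot,\tau_A)+m\,G_A(\cdot,\tau)
$$

such that $\tilde B-\tilde A$ has a double zero at $\tau_A$. Write $m_A=m+\theta\dot m+o(\theta)$ and $\tau_A=\tau+\theta\dot\tau+o(\theta)$, and put $\psi_A=(\dot m\,G_A+m\dot\tau\,\partial_\tau G_A)(\cdot,\tau)$. The linearized equations are

$$
\psi_A(\tau)=\psi(\tau),\qquad g''(\tau)\,\dot\tau+\psi_A'(\tau)=\psi'(\tau). \tag{10}
$$

Their determinant is $g''(\tau)G_A(\tau,\tau)$ plus $m$ times a Gram determinant, so it is positive. The implicit function theorem, with $B-\tilde B\in C^2$ as the parameter, gives $\tilde A=A-\theta(\psi_A+o(1))$ in $C^2$.

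The gap $\tilde B-\tilde A$ is strictly convex near $\tau$, and all constraints remain strict elsewhere. So $\tilde A$ is optimal by (S). The same argument on the window of $C$ gives $\tilde C$, $\tau_C$ and $\psi_C$.

*The two responses differ.* As $m\to0$, $\dot\tau$ stays bounded in (10). Hence $b=\psi_C'(\tau)-\psi_A'(\tau)$ tends to

$$
\frac{\psi(\tau)}2\,\frac{d}{d\tau}\log\frac{G_C(\tau,\tau)}{G_A(\tau,\tau)} .
$$

The nominal window of $C$ lies strictly inside that of $A$. The ratio above is analytic and positive in the interior of the former window, and tends to zero at its ends. It is therefore not constant on $\mathcal J$.

Using the nominal windows, we choose $\tau$ and then $m$, stage by stage, so that $b\ne0$. The quantities involved depend continuously on the windows. So $b\ne0$ also holds at every stage for the actual windows, once $\omega$ is fixed small enough.

*The next straight CAV.* Put $r=\theta^{1/3}$. On the window of $B^+$, let $\phi_r=(\tilde A-\tilde C)/r^3$, with both extremals continued by their outer arcs. Then $\phi_r\to\psi_C-\psi_A$ in $C^2$. Since $\tilde B-\tilde C$ has a double zero at $\tau_C$,

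$$
(\tilde A-\tilde C)(\tau_A)=(\tilde B-\tilde C)(\tau_A)=O\big((\tau_A-\tau_C)^2\big)=O(\theta^2).
$$

Thus $\phi_r(\tau_A)=o(r)$, and $\phi_r'(\tau_A)\to b\ne0$.

Apply case (II) of Lemma 4 with $t_1=\tau_A$, $m_1=m_A-m/2$ and $\lambda=m/4$. Note that $\tilde A-r^2R_r=B^++O(r^3)$ in $C^2$. We choose the free arc $h_r=O(r)$ so that $\tilde A-r^2(R_r+h_r)$ has exactly the boundary values of $B^+$. Then

$$
\tilde B^+=\tilde A-r^2(W_r+R_r)
$$

has those boundary values and satisfies $\mathcal D\tilde B^+=\mu_r$. It is feasible near $\tau$ by Lemma 4, and elsewhere because the unperturbed constraints are strict. Both of its junctions are contacts, so it is optimal by (S).

Finally, $\tilde B^+=B^+-\theta^{2/3}(\gamma_\kappa+o(1))$. By Lemma 2(a), this is again of the form (9). After $k$ stages the theorem follows. $\blacksquare$

**Remark 3.** For $k=1$, the hypotheses hold with the dimensions simulated in [1], namely $S=30$ m, $S_R\approx11.8$ m and $\delta=10$ m. In that geometry, four CAVs already rule out any finite gain from data errors to position errors. Unlike the instances of Theorem 2, those of Theorem 4 are specially tuned, and we do not claim that the exponent persists on an open set.

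## VII. Conclusions and Future Work

For a common comfort weight, the explicit MZ solution of [1] extends to the rear-end constraints (2) with finitely many arcs. With a single constraint per CAV, the number of arcs is at most linear, and at regular instances of $P$ errors propagate with a finite gain. Turns introduce a second constraint. When the safe distance is small enough, the worst case for $P$ then has $2^{\Theta(n)}$ arcs and Hölder exponent $2^{-\Theta(n)}$. No method that lists the arcs of the exact solution can therefore run in polynomially many steps on all instances.

These results concern exact solutions. Our construction uses successively smaller perturbations whose size we have not quantified, and it does not exclude good approximations with few arcs. It remains open to find the exact growth rate between $2^{1/3}$ and $(1+\sqrt5)/2$, and to decide whether junctions also split under speed-dependent safety constraints.

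## Appendix: Continuity of Optimal Trajectories

**Lemma 6.** *Consider minimizing $\langle x,x\rangle$ under boundary conditions of type $P$ or $P'$, below finitely many continuous obstacles, each imposed from some starting time on. Suppose the solution $x$ exists and no constraint is active at either end of the interval. Let the interval, starting times and boundary values be perturbed, and let the obstacles be perturbed in the uniform norm. For small perturbations the problem remains feasible and its solution is bounded in $H^3$. This solution tends to $x$ uniformly as the perturbation vanishes.*

*Proof.* Rescale time affinely to a fixed interval. The coefficients of the cost then converge. Take $z\in V$ positive in the interior. For any $\varepsilon>0$, the function $x-\varepsilon z$ satisfies all constraints with a uniform margin. After its boundary values are corrected by a polynomial that tends to zero, it is feasible for all sufficiently small perturbations.

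Letting $\varepsilon\to0$, the upper limit of the perturbed optimal costs is at most the cost of $x$. Together with the initial conditions, this bounds the solutions in $H^3$. Every weak limit point is also a limit in $C^2$, so it is feasible. By lower semicontinuity it is optimal, and by uniqueness it equals $x$. $\blacksquare$
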